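\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\D}[2]{D(#1\,\|\,#2)}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\JS}[2]{D_{\mathrm{JS}}(#1\,\|\,#2)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\mil}{mil}

\title{Locality-Sensitive Hashing for the Generalized Jensen-Shannon
Divergence at Every Approximation Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locality-sensitive hashing (LSH) is a basic tool for similarity search among
probability distributions. For the generalized Jensen-Shannon divergence with
weight $\lambda$, the scheme of Chen, Esfandiari, Fu and Mirrokni requires the
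approximation factor $C$ to exceed a threshold that grows like
$\ln(1/\lambda)$. In this paper, we remove the threshold. First, we determine
its exact value $\Gamma=\Gamma(\lambda)$ for ordinary, symmetric LSH. Next, we
construct an asymmetric LSH whose exponent is arbitrarily close to
$(\Gamma+1)/(\Gamma+C)$, for every $C>1$, every radius and every dimension. We
prove a lower bound of $(\Gamma+1)/(\Gamma+2C-1)$ for data-independent schemes.
The two bounds determine both $\rho$ and $1-\rho$, where $\rho$ is the best
exponent, within a factor of two for all $\lambda$ and $C$. Finally, we turn
the construction into a near neighbor data structure and apply it to the mutual
information loss.
\end{abstract}

\section{Introduction}

In the $(R,CR)$-near neighbor problem we preprocess $n$ items so that, given a
query within distance $R$ of some item, we can report an item within distance
$CR$. In high dimension the standard solution is \emph{locality-sensitive
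hashing} (LSH) \cite{IM}. If near pairs collide with probability at least $p_1$
and far pairs with probability at most $p_2$, a query takes about $n^\rho$ hash
evaluations, where $\rho=\ln p_1/\ln p_2$ is the \emph{exponent} of the family.

Items such as topic mixtures and histograms are probability distributions.
Information-theoretic clustering \cite{DMK} and categorical feature compression
\cite{Bat} compare two of them by the information lost in merging them. Up to
scaling, this loss is the \emph{generalized Jensen-Shannon (GJS) divergence}
$D$. Its parameter $\lambda$ is the relative weight of the first item, and it
is not symmetric unless $\lambda=1/2$.

Chen, Esfandiari, Fu and Mirrokni \cite{CEFM} gave an LSH with provable
guarantees for this divergence. They showed that it lies between $L(\lambda)$
and $U(\lambda)$ times the squared Hellinger distance, and then hashed the
square roots of the distributions. Their family is sensitive for $C>U/L$. With
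the optimal Euclidean hash functions \cite{AI}, its exponent is $(U/L)/C+o(1)$.
The threshold $U/L$ is about $1.44$ at $\lambda=1/2$ and tends to infinity as
$\lambda\to0$. They also gave a reduction to maximum inner product search. For
fixed weights, both collision probabilities of that scheme tend to $1/2$ as
$R\to0$, so its exponent tends to $1$.

The case $\lambda=1/2$ is understood. There the divergence is a squared Hilbert
distance \cite{FT}, with efficient embeddings due to Abdullah et al.\
\cite{AKMVV}, and the exponent $1/C+o(1)$ follows. For $\lambda\ne1/2$ we know
of no earlier scheme that handles every $C>1$ with an exponent bounded away
from $1$ independently of the radius and the dimension.

\textbf{Our Contributions.}
Our bounds depend on $\lambda$ through a single number. With
$\eta(u)=-u\ln u$, let
\[
\Gamma=\frac{\max\{\eta(\lambda),\eta(1-\lambda)\}}
{\min\{\eta(\lambda),\eta(1-\lambda)\}}\,.
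\]
Thus $\Gamma=1$ at $\lambda=1/2$, and $\Gamma\sim\ln(1/\lambda)$ as
$\lambda\to0$. We first replace the ratio $U/L$ by $\Gamma$, which is the best
possible (Theorem~\ref{thm:sym}). This step is elementary. It also shows that
no symmetric LSH works at all radii when $C<\Gamma$.

Next, we pass this barrier by hashing the two arguments differently. Our main
result (Theorem~\ref{thm:main}) is an asymmetric LSH for every $C>1$, and
Theorem~\ref{thm:lower} shows that it is nearly optimal. Together they say that
the best exponent $\rho$ attainable at all radii and in all dimensions obeys
\[
\frac{C-1}{\Gamma+1}\;\le\;\frac{1-\rho}{\rho}\;\le\;\frac{2(C-1)}{\Gamma+1}\,.
\]
In the more general model of filter schemes, the gap of $2$ shrinks to
$1+1/\Gamma$, so the construction is asymptotically optimal as $\lambda\to0$.
Table~\ref{tab} gives examples. The construction uses no surrogate distance. It
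writes $e^{-tD}$ exactly as an inner product of nonnegative functions of a
point configuration.

Finally, we give a near neighbor data structure with the same exponent
(Theorem~\ref{thm:ds}). When the query is the argument of smaller weight,
another setting of the structure has query exponent at most $2/(C+1)+\eps$
\emph{for every} $\lambda$, and only the space exponent grows with $\Gamma$. We
also obtain a multiplicative guarantee for the mutual information loss
(Corollary~\ref{cor:mil}).

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$\lambda$ & $1/2$ & $1/3$ & $1/10$ & $1/100$\\
\midrule
\cite{CEFM} with \cite{AI} & 0.721 & 0.855 & none & none\\
Symmetric LSH (Theorem~\ref{thm:sym}) & 0.500 & 0.677 & impossible & impossible\\
Asymmetric LSH (Theorem~\ref{thm:main}) & 0.667 & 0.702 & 0.774 & 0.849\\
Lower bound (Theorem~\ref{thm:lower}) & 0.500 & 0.541 & 0.632 & 0.738\\
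\bottomrule
\end{tabular}
\caption{Exponents for $C=2$ that hold at all radii.}\label{tab}
\end{table}

\subsection{Other Related Work}
Asymmetric LSH was introduced by Shrivastava and Li \cite{SL}.
Locality-sensitive filters were developed in \cite{BDGL,Chr,ALRW}, and filters
based on empirical statistics of sampled coordinates appear in \cite{Dub,AK}.
We borrow MinHash from Broder \cite{Bro}, trees of filters from Christiani and
Pagh \cite{CP}, and a preliminary hashing step that bounds bucket diameters from
Andoni et al.\ \cite{AINR}. Data-dependent hashing \cite{AR} lowers Euclidean
exponents, but it leaves the threshold of an embedding unchanged.

O'Donnell, Wu and Zhou \cite{OWZ} proved the lower bound $1/C$ for symmetric
LSH in Hamming space. Aum\"uller et al.\ \cite{ACPS} studied lower bounds for
asymmetric LSH. Abdullah and Venkatasubramanian \cite{AV} used a directed
hypercube to show that asymmetry makes Bregman near neighbor search harder, and
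our hard instance is of the same kind. We analyze it by a nonsymmetric,
continuous-time version of Sa\u{g}lam's inequality \cite{Sag}. The idea of
bounding entropy along a walk conditioned on both endpoints comes from his
proof.

\section{Preliminaries}

\subsection{Locality-Sensitive Hashing and Filters}
Call an ordered pair $(P,Q)$ \emph{near} if $\D PQ\le R$ and \emph{far} if
$\D PQ>CR$. Throughout, $C>1$ and $p_1>p_2>0$.

\begin{definition}[\cite{IM,SL}]
A random pair $(h,g)$ of functions with countable range is an
\emph{$(R,CR,p_1,p_2)$-sensitive asymmetric LSH} if $\Pr[h(P)=g(Q)]$ is at least
$p_1$ for near pairs and at most $p_2$ for far pairs. It is \emph{symmetric} if
$h=g$. Its exponent is $\ln p_1/\ln p_2$.
\end{definition}

\begin{definition}[cf.\ \cite{Chr}]
A \emph{filter scheme} assigns to all distributions $P,Q$ subsets $S(P),S'(Q)$
of a $\sigma$-finite measure space, of measures $|S(P)|\le V_1$ and
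$|S'(Q)|\le V_2$, such that $|S(P)\cap S'(Q)|$ is at least $p_1$ for near pairs
and at most $p_2$ for far pairs. With $V=\sqrt{V_1V_2}$, its exponent is
$\ln(p_1/V)/\ln(p_2/V)$.
\end{definition}

An asymmetric LSH is a filter scheme with $V_1=V_2=1$ and the same exponent.
The points of the space are the triples $(h,g,\text{hash value})$.

\subsection{Generalized Jensen-Shannon Divergence and Mutual Information Loss}
Distributions live on $\Omega=\{1,\dots,d\}$ with $d\ge2$. Fix
$\lambda\in(0,1)$ and put
\[
\bl=1-\lambda,\qquad \alpha=\eta(\lambda),\qquad\beta=\eta(\bl),\qquad
\gamma=\alpha/\beta ,
\]
so that $\Gamma=\max\{\gamma,1/\gamma\}$. With $M=\lambda P+\bl Q$, the GJS
divergence is
\begin{gather*}
\D PQ=\lambda\KL PM+\bl\KL QM=\sum_i j_\lambda(P_i,Q_i),\\
j_\lambda(x,y)=\eta(\lambda x+\bl y)-\lambda\eta(x)-\bl\eta(y)\ge0 .
\end{gather*}
We write $j=j_\lambda$, and $D_{\mathrm{JS}}$ for the case $\lambda=1/2$. The
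function $j$ is homogeneous of degree one, $j(x,0)=\alpha x$ and
$j(0,y)=\beta y$. Exchanging the arguments exchanges $\lambda$ and $\bl$. We
use the lower half of \cite[Theorem~1]{CEFM}, namely
\begin{equation}\label{eq:hel}
\tfrac L2\,\|\sqrt P-\sqrt Q\|_2^2\le\D PQ,\qquad L=2\min\{\alpha,\beta\}.
\end{equation}

Let two feature values have marginal probabilities $a,b$ and conditional label
distributions $P,Q$. The \emph{mutual information loss} of merging them is
\begin{equation}\label{eq:mil}
\mil=\min_M\big[a\KL PM+b\KL QM\big]=(a+b)\D PQ,\qquad\lambda=\frac a{a+b}.
\end{equation}

\subsection{A Nonnegative Feature Map}
Let $F(u)=1-e^{-u}$. For $x,y\ge0$ define functions of $s>0$ by
$A_x(s)=F(\lambda xs)$ and $B_y(s)=F(\bl ys)$, and write
$\langle G\rangle=\int_0^\infty G(s)s^{-2}\,ds$. Since
$F(as)/s=\int_0^ae^{-a's}da'$, we have the classical identity
\[
\int_0^\infty F(as)F(bs)\frac{ds}{s^2}=\int_0^a\!\!\int_0^b\frac{db'\,da'}{a'+b'}
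=\eta(a)+\eta(b)-\eta(a+b).
\]
This is the kernel that \cite{CEFM} expands in complex features. Taking
$a=\lambda x$ and $b=\bl y$ gives
\begin{equation}\label{eq:K}
K(x,y)\triangleq\langle A_xB_y\rangle=\alpha x+\beta y-j(x,y),\qquad
K(x,y)\le\sqrt{xy}.
\end{equation}
The inequality holds because Cauchy--Schwarz bounds $K$ by
$2\ln2\sqrt{\lambda\bl xy}$. The function $uF'(u)/F(u)=u/(e^u-1)$ is decreasing
with values in $(0,1)$. Hence, for $\tau\ge1$,
\begin{equation}\label{eq:F}
F(\tau u)/F(u)\text{ lies in }[1,\tau]\text{ and is nonincreasing in }u.
\end{equation}
We also use the inequality between the geometric and logarithmic means, applied
to $x,y>0$ and to their square roots:
\begin{equation}\label{eq:mean}
\sqrt{xy}\,|\ln(x/y)|\le|x-y|,\qquad
\sqrt{xy}\,\ln^2(x/y)\le4(\sqrt x-\sqrt y)^2 .
\end{equation}

\section{LSH Schemes for the Generalized Jensen-Shannon Divergence}

\subsection{Symmetric Schemes}
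The best symmetric approximation of $D$ is the ordinary Jensen-Shannon
divergence.

\begin{theorem}[Proof in Appendix~\ref{app:sym}]\label{thm:sym}
For all $P,Q$,
\[
\frac{2\min\{\alpha,\beta\}}{\ln2}\JS PQ\le\D PQ\le
\frac{2\max\{\alpha,\beta\}}{\ln2}\JS PQ,
\]
and no symmetric function approximates $D$ within a ratio smaller than
$\Gamma$. If $C>\Gamma$, then for all $R,\eps>0$ there is a symmetric LSH with
exponent at most $\Gamma/C+\eps$. If $C<\Gamma$ and $R$ is small enough, there
is no $(R,CR,p_1,p_2)$-sensitive symmetric LSH.
\end{theorem}

We prove it by comparing second derivatives, a standard method for
$f$-divergences (see \cite{SV}). The following form of the method is used again
below.

\begin{lemma}[Proof in Appendix~\ref{app:comp}]\label{lem:comp}
Let $\varphi,\psi$ be continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with
$\varphi(1)=\varphi'(1)=\psi(1)=\psi'(1)=0$ and $\psi''>0$. Suppose that
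$r=\varphi''/\psi''$ is nonincreasing on $(0,1]$ and that $r(y)\le r(1)$ for
$y\ge1$. Then $\varphi\le\frac{\varphi(0)}{\psi(0)}\psi$ on $[0,\infty)$.
\end{lemma}

\subsection{Asymmetric Schemes}\label{sec:asym}

\begin{theorem}[Proof in Appendix~\ref{app:main}]\label{thm:main}
For all $\lambda\in(0,1)$, $C>1$ and $\eps>0$ there are $p_1>p_2>0$ such that,
for every $d$ and every $R>0$, the GJS divergence has an
$(R,CR,p_1,p_2)$-sensitive asymmetric LSH with
\[
\frac{\ln p_1}{\ln p_2}\le\frac{\Gamma+1}{\Gamma+C}+\eps .
\]
It also has a filter scheme with exponent at most
$\dfrac{(\Gamma+1)^2}{(\Gamma+1)^2+2\Gamma(C-1)}+\eps$.
\end{theorem}

We now describe the construction. Fix a large constant $T$ and let $t=T/R$. Give
$\Xi=\Omega\times(0,\infty)$ the measure $\mu$ that equals $t\,s^{-2}ds$ on each
line $\{i\}\times(0,\infty)$. Put $A_P(i,s)=A_{P_i}(s)$ and
$B_P(i,s)=B_{P_i}(s)$. On the finite subsets $z$ of $\Xi$ define a measure $dz$
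and two functions by
\begin{gather*}
\int G(z)\,dz=e^{-t(\alpha+\beta)}\sum_{k\ge0}\frac1{k!}
\int G(\{\xi_1,\dots,\xi_k\})\,d\mu^k,\\
a_P(z)=\prod_{\xi\in z}A_P(\xi),\qquad b_P(z)=\prod_{\xi\in z}B_P(\xi).
\end{gather*}
By \eqref{eq:K}, $\int A_PB_Q\,d\mu=t(\alpha+\beta-\D PQ)$. Summing the
exponential series gives
\begin{equation}\label{eq:exp}
\int a_P(z)\,b_Q(z)\,dz=e^{-t\D PQ}.
\end{equation}
After normalization, $a_Pb_Q\,dz$ is the law of the Poisson process with
intensity $A_PB_Q\,d\mu$.

Over each $z$ we give $P$ one rectangle and $Q$ another. For parameters
$\theta_1,\theta_2\ge0$, define
\begin{equation}\label{eq:sets}
\begin{aligned}
S(P)&=\{(z,u_1,u_2):0<u_1\le a_P(z),\ 0<u_2\le e^{\theta_1}b_P(z)\},\\
S'(Q)&=\{(z,u_1,u_2):0<u_1\le e^{\theta_2}a_Q(z),\ 0<u_2\le b_Q(z)\},
\end{aligned}
\end{equation}
with the measure $dz\,du_1du_2$. The two rectangles overlap in area at most
$a_P(z)b_Q(z)$. Equality holds when $\ln(b_Q/b_P)\le\theta_1$ and
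$\ln(a_P/a_Q)\le\theta_2$. The next lemma is the key estimate. It bounds the
means of these two logarithms by multiples of the divergence itself.

\begin{lemma}[Proof in Appendix~\ref{app:key}]\label{lem:key}
For all $x,y\ge0$, reading the left-hand sides as $0$ when $xy=0$,
\[
\Big\langle A_xB_y\ln\frac{B_y}{B_x}\Big\rangle\le\frac{j(x,y)}\gamma+\beta(y-x),
\qquad
\Big\langle A_xB_y\ln\frac{A_x}{A_y}\Big\rangle\le\gamma\,j(x,y)+\alpha(x-y).
\]
\end{lemma}

The linear terms cancel when we sum over the coordinates of two distributions.
This yields the following bounds.

\begin{lemma}[Proof in Appendix~\ref{app:sets}]\label{lem:sets}
Let $\theta_1\ge T/\gamma$ and $\theta_2\ge\gamma T$. For all $P,Q$,
\[
|S(P)|=e^{\theta_1},\qquad|S'(Q)|=e^{\theta_2},\qquad
|S(P)\cap S'(Q)|\le e^{-t\D PQ}.
\]
If $\D PQ\le R$, then
$|S(P)\cap S'(Q)|\ge p_*\triangleq\exp(-T-\sqrt{8T/L})$.
\end{lemma}

The hash functions of Theorem~\ref{thm:main} are the MinHash values of $S(P)$
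and $S'(Q)$. We address computation in Section~\ref{sec:ds}.

\subsection{Lower Bound}

\begin{theorem}[Proof in Appendix~\ref{app:lower}]\label{thm:lower}
For all $\lambda\in(0,1)$, $C>1$ and $\eps>0$ there is $c>0$ with the following
property. If $R\le c$ and $d\ge1/c$, then every filter scheme with
$p_2/V\ge e^{-cd}$ has exponent at least
\[
\frac{\Gamma+1}{\Gamma+2C-1}-\eps .
\]
In particular, this holds for every asymmetric LSH with $p_2\ge e^{-cd}$.
\end{theorem}

As in \cite{OWZ}, we exclude collision probabilities that are exponentially
small in the dimension. Our schemes satisfy this condition for large $d$, since
their parameters do not depend on $d$. In terms of $(1-\rho)/\rho$, the filter
scheme of Theorem~\ref{thm:main} attains a fraction $\Gamma/(\Gamma+1)$ of what
Theorem~\ref{thm:lower} allows.

In the hard instance, a near pair differs only by changes in the cheap
direction. A far pair has additional changes in both directions. We compare the
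two with a matrix inequality.

\begin{lemma}[Proof in Appendix~\ref{app:heat}]\label{lem:heat}
Let $G$ be a real square matrix with nonnegative off-diagonal entries, and let
$\bar G=(G+G^\top)/2$. For all nonnegative vectors $f,g$ and all $b\ge0$,
\[
f^\top e^Gg\le\big(f^\top e^{G+b\bar G}g\big)^{\frac1{1+b}}
\big(\|f\|_2\|g\|_2\big)^{\frac b{1+b}}.
\]
\end{lemma}

For symmetric $G$ this is a limiting case of \cite[Theorem~1.3]{Sag}. Our
instance needs a nonsymmetric $G$.

\section{Near Neighbor Search}\label{sec:ds}

\subsection{Generalized Jensen-Shannon Divergence}
We count operations on real numbers, including $\exp$, $\ln$, rounding and
uniform sampling, at unit cost. The query is the first argument $P$. For the
other order, replace $\lambda$ by $\bl$.

\begin{theorem}[Proof in Appendix~\ref{app:ds}]\label{thm:ds}
Fix $\lambda\in(0,1)$, $C>1$, $\eps>0$ and $\theta\ge1/\gamma$, and let
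\[
\rho_q=\frac{1+\theta}{C+\theta},\qquad\rho_u=\frac{1+\gamma}{C+\theta}.
\]
For every $R>0$ and every set of $n$ distributions on $\Omega$, there is a
randomized data structure that solves the $(R,CR)$-near neighbor problem for any
fixed query with probability at least $2/3$. Its expected query time is
$O((d+1/R)\,n^{\rho_q+\eps})$. Its expected space and preprocessing time are
$O((d+1/R)\,n^{1+\rho_u+\eps})$. The implied constants depend only on
$\lambda,C,\eps,\theta$.
\end{theorem}

With $\theta=\Gamma$, both exponents are at most $(\Gamma+1)/(\Gamma+C)$. If
$\lambda\le1/2$, then $\gamma=\Gamma$, and the choice $\theta=1/\Gamma$ gives
\[
\rho_q=\frac{\Gamma+1}{\Gamma C+1}\le\frac2{C+1},\qquad\rho_u=\Gamma\rho_q .
\]

The difficulty is that a typical configuration $z$ has about $1/R$ points, so we
cannot enumerate candidates directly. We first split the data into Hellinger
balls of radius $O(\sqrt R)$. Inside such a ball, the sets \eqref{eq:sets} can
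be sampled efficiently.

\begin{lemma}[Proof in Appendix~\ref{app:local}]\label{lem:local}
Fix $T,\theta_1,\theta_2$ as in Lemma~\ref{lem:sets}, fix $\kappa>0$, and let
$N=\lceil2/p_*\rceil$. For a distribution $P^0$, let
$\mathcal B=\{P:t\|\sqrt P-\sqrt{P^0}\|_2^2\le\kappa\}$. Using shared randomness,
one can assign finite sets of labels $\mathcal S(P),\mathcal S'(Q)$ to all
$P,Q\in\mathcal B$ so that, with $Z=\#(\mathcal S(P)\cap\mathcal S'(Q))$:
\begin{enumerate}
\item $\E\#\mathcal S(P)\le Ne^{\theta_1}$, $\E\#\mathcal S'(Q)\le Ne^{\theta_2}$
and $\E Z\le Ne^{-t\D PQ}$;
\item $\E Z^2=O(1)$, and $\E Z\ge1$ if $\D PQ\le R$;
\item each set is computed in expected time $O(d+1/R)$, counting dictionary
operations at unit cost and including the generation of the randomness it
reads.
\end{enumerate}
The implied constants do not depend on $d$, $R$ or $P^0$.
\end{lemma}

\subsection{Mutual Information Loss}
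For the mutual information loss, the weight $\lambda$ changes from pair to pair.
Rounding the marginals reduces the problem to finitely many weights.

\begin{corollary}[Proof in Appendix~\ref{app:mil}]\label{cor:mil}
Suppose that the marginals of all data items and queries lie in
$[w,Ww]\subseteq(0,1]$, and let $\rho=(\Gamma_W+1)/(\Gamma_W+C)$ with
$\Gamma_W=2\ln(1+W)$. For all $C>1$ and $\eps>0$, the $(R,CR)$-near neighbor
problem for $\mil$ can be solved with expected query time
$O((d+1/R)n^{\rho+\eps})$ and expected space $O((d+1/R)n^{1+\rho+\eps})$. The
implied constants depend only on $W,C,\eps$.
\end{corollary}

\section{Conclusion}
We showed that symmetric LSH for the GJS divergence has threshold $\Gamma$, and
that asymmetric LSH has no threshold. For data-independent schemes we determined
$(1-\rho)/\rho$ within a factor of $2$ for hashing and $1+1/\Gamma$ for filters.
The exact exponent for $\lambda\ne1/2$ remains open, as does the gain available
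from data-dependent hashing. The constants in Theorem~\ref{thm:ds} are large,
and we have not evaluated the scheme experimentally.

\begin{thebibliography}{99}\small
\bibitem{AKMVV} A. Abdullah, R. Kumar, A. McGregor, S. Vassilvitskii, S.
Venkatasubramanian. Sketching, embedding and dimensionality reduction in
information theoretic spaces. AISTATS 2016.
\bibitem{AV} A. Abdullah, S. Venkatasubramanian. A directed isoperimetric
inequality with application to Bregman near neighbor lower bounds. STOC 2015.
\bibitem{AK} T. Ahle, J. Knudsen. Subsets and supermajorities: optimal
hashing-based set similarity search. FOCS 2020.
\bibitem{AI} A. Andoni, P. Indyk. Near-optimal hashing algorithms for
approximate nearest neighbor in high dimensions. FOCS 2006.
\bibitem{AINR} A. Andoni, P. Indyk, H. Nguyen, I. Razenshteyn. Beyond
locality-sensitive hashing. SODA 2014.
\bibitem{ALRW} A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal
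hashing-based time-space trade-offs for approximate near neighbors. SODA 2017.
\bibitem{AR} A. Andoni, I. Razenshteyn. Optimal data-dependent hashing for
approximate near neighbors. STOC 2015.
\bibitem{ACPS} M. Aum\"uller, T. Christiani, R. Pagh, F. Silvestri.
Distance-sensitive hashing. PODS 2018.
\bibitem{Bat} M. Bateni, L. Chen, H. Esfandiari, T. Fu, V. Mirrokni, A.
Rostamizadeh. Categorical feature compression via submodular optimization. ICML
2019.
\bibitem{BDGL} A. Becker, L. Ducas, N. Gama, T. Laarhoven. New directions in
nearest neighbor searching with applications to lattice sieving. SODA 2016.
\bibitem{Bro} A. Broder. On the resemblance and containment of documents.
Compression and Complexity of Sequences, 1997.
\bibitem{CEFM} L. Chen, H. Esfandiari, T. Fu, V. Mirrokni. Locality-sensitive
hashing for $f$-divergences and Kre\u{\i}n kernels: mutual information loss and
beyond. NeurIPS 2019; arXiv:1910.12414.
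\bibitem{Chr} T. Christiani. A framework for similarity search with space-time
tradeoffs using locality-sensitive filtering. SODA 2017.
\bibitem{CP} T. Christiani, R. Pagh. Set similarity search beyond MinHash. STOC
2017.
\bibitem{DIIM} M. Datar, N. Immorlica, P. Indyk, V. Mirrokni. Locality-sensitive
hashing scheme based on $p$-stable distributions. SoCG 2004.
\bibitem{DMK} I. Dhillon, S. Mallela, R. Kumar. A divisive information-theoretic
feature clustering algorithm for text classification. JMLR, 2003.
\bibitem{Dub} M. Dubiner. Bucketing coding and information theory for the
statistical high dimensional nearest neighbor problem. IEEE Trans.\ Inf.\
Theory, 2010.
\bibitem{FT} B. Fuglede, F. Tops{\o}e. Jensen-Shannon divergence and Hilbert
space embedding. ISIT 2004.
\bibitem{IM} P. Indyk, R. Motwani. Approximate nearest neighbors: towards
removing the curse of dimensionality. STOC 1998.
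\bibitem{LP} G. Last, M. Penrose. \emph{Lectures on the Poisson Process}.
Cambridge University Press, 2017.
\bibitem{OWZ} R. O'Donnell, Y. Wu, Y. Zhou. Optimal lower bounds for
locality-sensitive hashing (except when $q$ is tiny). ACM Trans.\ Comput.\
Theory, 2014.
\bibitem{Sag} M. Sa\u{g}lam. Near log-convexity of measured heat in (discrete)
time and consequences. FOCS 2018; arXiv:1808.06717.
\bibitem{SV} I. Sason, S. Verd\'u. $f$-divergence inequalities. IEEE Trans.\
Inf.\ Theory, 2016.
\bibitem{SL} A. Shrivastava, P. Li. Asymmetric LSH (ALSH) for sublinear time
maximum inner product search (MIPS). NIPS 2014.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:comp}}\label{app:comp}
Strict convexity gives $\psi(0)>0$. Let $c=\varphi(0)/\psi(0)$ and
$\chi=c\psi-\varphi$. Then $\chi(0)=\chi(1)=\chi'(1)=0$ and
$\chi''=(c-r)\psi''$. If $c<r(1)$, then $\chi$ is strictly concave on $(0,1)$,
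which forces $\chi(0)<0$. Hence $c\ge r(1)$. By the assumptions on $r$, there is
$y_0\in[0,1]$ such that $\chi$ is concave on $[0,y_0]$ and convex on
$[y_0,\infty)$. Convexity and $\chi(1)=\chi'(1)=0$ give $\chi\ge0$ on
$[y_0,\infty)$. Concavity, $\chi(0)=0$ and $\chi(y_0)\ge0$ give $\chi\ge0$ on
$[0,y_0]$. \qed

\section{Proof of Theorem~\ref{thm:sym}}\label{app:sym}
We may assume $\lambda\le1/2$. The ratios
\[
\frac{\partial_y^2j_\lambda(1,y)}{\partial_y^2j_{1/2}(1,y)}
=\frac{2\lambda\bl(1+y)}{\lambda+\bl y},\qquad
\frac{\partial_x^2j_{1/2}(x,1)}{\partial_x^2j_\lambda(x,1)}
=\frac{\lambda x+\bl}{2\lambda\bl(1+x)}
\]
are nonincreasing. Two applications of Lemma~\ref{lem:comp}, together with
homogeneity and continuity, give
$\frac{2\beta}{\ln2}j_{1/2}\le j_\lambda\le\frac{2\alpha}{\ln2}j_{1/2}$. In
particular $\alpha\ge\beta$. Summing over coordinates proves the inequalities.

Now $\sqrt{D_{\mathrm{JS}}}$ embeds isometrically in a separable Hilbert space
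\cite{FT}. For every $c>1$, \cite{AI} gives an LSH for Euclidean distance ratio
$c$ with exponent at most $1/c^2+\eps$. It begins with a Gaussian projection, so
it applies in Hilbert space. Take $c^2=C/\Gamma$.

Finally, let $P=(0,1,0,\dots)$ and $Q=(w,1-w,0,\dots)$. Then
$\D PQ=\beta w+O(w^2)$ and $\D QP=\alpha w+O(w^2)$. Their ratio tends to
$\Gamma$ as $w\to0$, so no symmetric function approximates $D$ within a smaller
ratio. If $C<\Gamma$ and $R$ is small, choose $w$ with $\D PQ=R$. Then $(P,Q)$
is near and $(Q,P)$ is far. A symmetric LSH gives both pairs the same collision
probability, contradicting $p_1>p_2$. \qed

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
The second inequality is the first with $\lambda\leftrightarrow\bl$ and
$x\leftrightarrow y$. The first is trivial for $x=0$. Both of its sides are
homogeneous, so we take $x=1$. Set
\[
\varphi(y)=\langle A_1B_y\ln(B_y/B_1)\rangle-\beta(y-1),\qquad\psi(y)=j(1,y).
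\]
By \eqref{eq:K} and \eqref{eq:F}, the first term of $\varphi$ is at most
$\sqrt y\,|\ln y|$ in absolute value. So $\varphi$ is continuous at $0$, and
$\varphi(0)/\psi(0)=\beta/\alpha=1/\gamma$. It remains to check the other
hypotheses of Lemma~\ref{lem:comp}.

Primes denote derivatives in $y$. We may differentiate twice under the integral,
because the differentiated integrands are bounded near $s=0$ and decay
exponentially, locally uniformly in $y>0$. We have
$\varphi(1)=\psi(1)=\psi'(1)=0$, and
$\varphi'(1)=\partial_yK(1,1)-\beta=0$ by \eqref{eq:K}. Moreover
\[
\psi''=\langle A_1\cdot(-B_y'')\rangle>0,\qquad
\varphi''=\Big\langle A_1\cdot(-B_y'')
\Big[\ln\frac{B_1}{B_y}+\frac{(B_y')^2}{-B_yB_y''}-1\Big]\Big\rangle .
\]
Substitute $u=\bl ys$. Then $-B_y''=\bl^2s^2e^{-u}$, and we obtain
\[
r(y)+1=\int q_y\,d\pi_y,\qquad
q_y(u)=\ln\frac{F(u/y)}{F(u)}+\frac1{e^u-1},
\]
where $\pi_y$ is the probability measure on $(0,\infty)$ with density
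proportional to $F\big(\lambda u/(\bl y)\big)e^{-u}$.

Let $y_1<y_2$. By \eqref{eq:F}, the ratio $d\pi_{y_1}/d\pi_{y_2}$ is
nonincreasing in $u$. By Chebyshev's association inequality, a nonincreasing
function therefore has at least as large a mean under $\pi_{y_1}$ as under
$\pi_{y_2}$. Also $q_{y_1}\ge q_{y_2}$ pointwise, and $q_y$ is nonincreasing in
$u$ when $y\le1$, again by \eqref{eq:F}. Hence
\begin{align*}
&\textstyle\int q_{y_1}d\pi_{y_1}\ge\int q_{y_2}d\pi_{y_1}\ge
\int q_{y_2}d\pi_{y_2}&&\text{for }y_1<y_2\le1,\\
&\textstyle\int q_y\,d\pi_y\le\int q_1\,d\pi_y\le\int q_1\,d\pi_1
&&\text{for }y\ge1.
\end{align*}
These are the two conditions on $r$. Lemma~\ref{lem:comp} gives
$\varphi\le\psi/\gamma$. \qed

\section{Proof of Lemma~\ref{lem:sets}}\label{app:sets}
The first three claims follow from \eqref{eq:exp} and \eqref{eq:sets}. Let
$\D PQ\le R$, and let $z$ be the Poisson process with intensity $A_PB_Q\,d\mu$.
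Its points lie on coordinates where $P_iQ_i>0$. Put
\[
X=\sum_{\xi\in z}\ln\frac{B_Q(\xi)}{B_P(\xi)},\qquad
Y=\sum_{\xi\in z}\ln\frac{A_P(\xi)}{A_Q(\xi)} .
\]
The rectangles over $z$ overlap in area
$a_Pb_Q\,e^{-(X-\theta_1)^+-(Y-\theta_2)^+}$. By \eqref{eq:exp} and Jensen's
inequality,
\begin{equation}\label{eq:jensen}
|S(P)\cap S'(Q)|\ge\exp\big(-T-\E(X-\theta_1)^+-\E(Y-\theta_2)^+\big).
\end{equation}
A sum $\sum_{\xi\in z}f(\xi)$ over a Poisson process with intensity $\nu$ has
mean $\int f\,d\nu$ and variance $\int f^2d\nu$ \cite{LP}. By
Lemma~\ref{lem:key} and $\sum_i(P_i-Q_i)=0$,
\[
\E X\le t\D PQ/\gamma\le\theta_1,\qquad\E Y\le\gamma t\D PQ\le\theta_2 .
\]
By \eqref{eq:F}, \eqref{eq:K}, \eqref{eq:mean} and \eqref{eq:hel}, each of the
two variances is at most
\[
t\sum_{i:P_iQ_i>0}K(P_i,Q_i)\ln^2\frac{P_i}{Q_i}
\le4t\|\sqrt P-\sqrt Q\|_2^2\le\frac{8T}L .
\]
Thus $\E(X-\theta_1)^+\le\frac12\E|X-\E X|\le\frac12\sqrt{8T/L}$, and likewise
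for $Y$. Substituting in \eqref{eq:jensen} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Take $\theta_1=\theta_2=\Gamma T$. Draw a Poisson process of points
$(z,u_1,u_2,\tau)$ with intensity $dz\,du_1du_2\,d\tau$, where $\tau>0$, and
number its countably many points. Let $h(P)$ be the number of the point with
least $\tau$ among those with $(z,u_1,u_2)\in S(P)$. Define $g(Q)$ in the same
way from $S'(Q)$. The two agree exactly when the first point in
$S(P)\cup S'(Q)$ lies in the intersection. With $I=|S(P)\cap S'(Q)|\le1$,
\[
\Pr[h(P)=g(Q)]=\frac I{2e^{\Gamma T}-I}\in
\big[\tfrac12Ie^{-\Gamma T},\,Ie^{-\Gamma T}\big].
\]
By Lemma~\ref{lem:sets} we may take $p_1=\frac12e^{-(\Gamma+1)T-\sqrt{8T/L}}$
and $p_2=e^{-(\Gamma+C)T}$. These do not depend on $d$ or $R$, and the exponent
tends to $(\Gamma+1)/(\Gamma+C)$ as $T\to\infty$.

For the filter scheme, use the sets themselves with $\theta_1=T/\gamma$ and
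$\theta_2=\gamma T$. Then $V=e^{(\Gamma+1/\Gamma)T/2}$, $p_1=p_*$ and
$p_2=e^{-CT}$. The exponent tends to
$(2+\Gamma+1/\Gamma)/(2C+\Gamma+1/\Gamma)$, which is the stated value. \qed

\section{Proof of Lemma~\ref{lem:heat}}\label{app:heat}
By continuity and homogeneity we may assume that $f,g$ are unit vectors with
positive entries. For $\nu\ge0$ let $H=G+\nu\bar G$ and $Z(\nu)=f^\top e^Hg$. It
suffices to show that $\ln Z(\nu)/(1+\nu)$ is nondecreasing, that is,
$\ln Z\le(1+\nu)Z'/Z$.

Fix $\nu$. For $\tau\in[0,1]$ put $f_\tau=e^{\tau H^\top}f$ and
$g_\tau=e^{(1-\tau)H}g$. These vectors are positive, since the off-diagonal
entries of $H$ are nonnegative. Define
\[
J_\tau(x,y)=f_\tau(x)g_\tau(y)/Z,\qquad p_\tau(x)=J_\tau(x,x),\qquad
w_\tau=\sqrt{p_\tau}.
\]
Then $p_\tau$ is a probability vector, and
$J_\tau(x,y)J_\tau(y,x)=w_\tau(x)^2w_\tau(y)^2$. Duhamel's formula and the
AM--GM inequality, applied to each pair $x\ne y$, give
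\begin{equation}\label{eq:duh}
\frac{Z'}Z=\int_0^1\sum_{x,y}\bar G(x,y)J_\tau(x,y)\,d\tau
\ge\int_0^1w_\tau^\top\bar Gw_\tau\,d\tau .
\end{equation}

Next let $\ell_\tau=\ln(g_\tau/f_\tau)$ and
$\Phi(\tau)=\frac12\sum_xp_\tau(x)\ell_\tau(x)$. Dots denote derivatives in
$\tau$, and we drop the subscript. From $\dot f=H^\top f$ and $\dot g=-Hg$ we
get
\[
\sum_x\dot p(x)\ell(x)=\sum_{x,y}H(x,y)J(x,y)\big(\ell(y)-\ell(x)\big),\qquad
\sum_xp(x)\dot\ell(x)=-2\sum_{x,y}H(x,y)J(x,y).
\]
Since $\ell(y)-\ell(x)=2\ln\frac{J(x,y)}{w(x)w(y)}$,
\[
\dot\Phi=\sum_{x,y}H(x,y)\Big[J(x,y)\ln\frac{J(x,y)}{w(x)w(y)}-J(x,y)\Big]
\ge-w^\top Hw=-(1+\nu)\,w^\top\bar Gw .
\]
Here we used $u\ln(u/v)-u\ge-v$ for the off-diagonal terms. The diagonal terms
hold with equality. Jensen's inequality gives
\[
2\Phi(1)\le\ln\sum_xp_1(x)\frac{g(x)}{f_1(x)}=-\ln Z,\qquad
-2\Phi(0)\le\ln\sum_xp_0(x)\frac{f(x)}{g_0(x)}=-\ln Z .
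\]
Therefore
$\ln Z\le\Phi(0)-\Phi(1)\le(1+\nu)\int_0^1w_\tau^\top\bar Gw_\tau\,d\tau$, and
\eqref{eq:duh} finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Exchanging the arguments if necessary, assume $\alpha=\Gamma\beta$. Fix any
$b>2(C-1)/(\Gamma+1)$. It suffices to show that the exponent is at least
$1/(1+b)-\eps/2$. Choose $\zeta\in(0,1)$ with
\begin{equation}\label{eq:zeta}
(1-\zeta)\big(1+b(\Gamma+1)/2\big)>C(1+2\zeta).
\end{equation}
Let $a>0$ be small and let $m=d-1$. Implied constants depend only on
$\lambda,b,\zeta$.

\emph{The instance.} Define $w$ by $R=(1+2\zeta)\beta wma/2$. If
$R\le\beta a/4$, then $w\le1/(2m)$. For $x\in\{0,1\}^m$ let
$P^x=(wx_1,\dots,wx_m,1-w|x|)$. Let $n_{01}$ and $n_{10}$ count the coordinates
where $(x_i,y_i)$ equals $(0,1)$ and $(1,0)$. On $[1/2,1]^2$ we have
$\partial_u^2j(u,v)\le1$, so $j(u,v)\le(u-v)^2$. Hence
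\begin{equation}\label{eq:cube}
0\le\D{P^x}{P^y}-w(\beta n_{01}+\alpha n_{10})\le w^2(n_{01}-n_{10})^2 .
\end{equation}

Let $G_1=\left(\begin{smallmatrix}0&a\\0&0\end{smallmatrix}\right)$, indexed by
$\{0,1\}$, and let $G$ be the Kronecker sum of $m$ copies of $G_1$. Then
$e^{G+\nu\bar G}=(e^{G_1+\nu\bar G_1})^{\otimes m}$. For $\nu\in\{0,b\}$, let
$\pi_\nu$ be the distribution on pairs $(x,y)$ proportional to the entries of
this matrix. The entries sum to $(2Z_\nu)^m$, where
$Z_\nu=1+(1+\nu)a/2+O(a^2)$. Under $\pi_\nu$ the coordinates are independent.
Each equals $(0,1)$ with probability $(1+\nu/2)a/2+O(a^2)$ and $(1,0)$ with
probability $\nu a/4+O(a^2)$. Under $\pi_0$ the value $(1,0)$ never occurs.

By the Chernoff bound there is $c_1=c_1(b,\zeta)>0$ such that, for small $a$,
each of the following fails with probability at most $2e^{-c_1ma}$.
\begin{itemize}
\item Under $\pi_0$, $n_{01}\le(1+\zeta)ma/2$. Then \eqref{eq:cube} gives
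$\D{P^x}{P^y}\le\beta wn_{01}(1+O(a))\le R$.
\item Under $\pi_b$, $n_{01}\ge(1-\zeta)(1+b/2)ma/2$ and
$n_{10}\ge(1-\zeta)bma/4$. Then \eqref{eq:cube} and \eqref{eq:zeta} give
$\D{P^x}{P^y}>CR$.
\end{itemize}

\emph{The comparison.} Consider a filter scheme, and put $q_i=p_i/V$ and
$I_\nu=\E_{\pi_\nu}|S(P^x)\cap S'(P^y)|/V$. For each point $\omega$ of its
measure space, apply Lemma~\ref{lem:heat} to
\[
f(x)=2^{-m/2}\mathbf 1[\omega\in S(P^x)],\qquad
g(y)=2^{-m/2}\mathbf 1[\omega\in S'(P^y)].
\]
We have $\int f^\top e^{G+\nu\bar G}g\,d\omega=Z_\nu^mVI_\nu$, and
$\int\|f\|_2\|g\|_2\,d\omega\le V$ by Cauchy--Schwarz. Integrating the lemma and
using H\"older's inequality yields $(Z_0^mI_0)^{1+b}\le Z_b^mI_b$. Since
$Z_b/Z_0^{1+b}=e^{O(a^2)}$, for large $m$ we obtain
\begin{equation}\label{eq:cmp}
(q_1/2)^{1+b}\le I_0^{1+b}\le e^{O(ma^2)}I_b
\le e^{O(ma^2)}\big(q_2+2e^{-c_1ma}\big).
\end{equation}

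Take $c\le a^{3/2}/2$, so that $\ln(1/q_2)\le a^{3/2}m$. Replacing the scheme by
its $k$-fold Cartesian power raises $q_1$ and $q_2$ to the power $k$ and keeps
the exponent. We may thus assume $a^{3/2}m\le\ln(1/q_2)\le2a^{3/2}m$. For small
$a$, the last factor in \eqref{eq:cmp} is then at most $3q_2$. Taking
logarithms,
\[
\frac{\ln q_1}{\ln q_2}\ge\frac1{1+b}-O(\sqrt a)-O\Big(\frac1{a^{3/2}m}\Big).
\]
Choose $a$ small, and then $c$ small enough. \qed

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
Let $\Lambda$ and $M$ be large integer constants, chosen below in this order. We
run $NM^2$ independent trials and tag each label with its trial. We will use
that
\begin{equation}\label{eq:seven}
x>e\,x_0\ge0\quad\text{implies}\quad x\le7(\sqrt x-\sqrt{x_0})^2 .
\end{equation}

\emph{One trial.} Draw $\sigma$ uniformly from $[1,1+\Lambda]$. Call coordinate
$i$ \emph{heavy} for $P$ if $P_i>e^\sigma P^0_i$, and \emph{light} otherwise.
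For light $i$ put $\hat P_i=P^0_i$. For heavy $i$ let $\hat P_i$ be $P_i$
rounded up to the grid $\{e^{\sigma+l\Lambda}:l\in\mathbb Z\}$. Draw
independently:
\begin{itemize}
\item a uniform point $(U_1,U_2)\in[0,M]^2$;
\item a Poisson process $\Pi_0$ on $\Xi$ with intensity $A_{P^0}B_{P^0}\,d\mu$;
\item for each $i$ and each grid value $x$, a Poisson process $\Pi_{i,x}$ on
$\{i\}\times(0,\infty)$ with intensity $A_xB_x\,d\mu$.
\end{itemize}
Let $\Pi(P)$ be the union of the processes $\Pi_{i,\hat P_i}$ over the heavy
$i$. If $\Pi_0$ has a point on a heavy coordinate, then $P$ receives no label.
Otherwise, each subset $z'\subseteq\Pi(P)$ yields a \emph{candidate}
\[
\omega=\big(z,\ U_1a_{\hat P}(z),\ U_2b_{\hat P}(z)\big),\qquad z=\Pi_0\cup z'.
\]
We put the label $z'$ in $\mathcal S(P)$ if $\omega\in S(P)$. The set
$\mathcal S'(Q)$ is defined in the same way from $\hat Q$ and $S'(Q)$.

\emph{First moments.} Condition on $\sigma$. The process $\Pi_0$ has law
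$a_{P^0}b_{P^0}\,dz$. By the Mecke formula \cite{LP}, the $k$-element subsets of
a Poisson process with intensity $\nu$ have mean measure $\nu^k/k!$. A
configuration splits uniquely into its light and heavy parts. So the
configurations $z$ of the candidates have mean measure
$a_{\hat P}b_{\hat P}\,dz$. Consequently the candidates have mean measure
$M^{-2}dz\,du_1du_2$, restricted to
\[
\mathrm{Box}(P)=\{(z,u_1,u_2):u_1\le Ma_{\hat P}(z),\ u_2\le Mb_{\hat P}(z)\}.
\]
Call $i$ \emph{good} if it is light for both $P$ and $Q$, or heavy for both with
$\hat P_i=\hat Q_i$. Call $z$ good if all its points lie on good coordinates.
Almost surely, a candidate of $P$ has the same label as a candidate of $Q$
exactly when its $z$ is good, and then the two candidates coincide. Summing over
the trials,
\begin{equation}\label{eq:Z}
\E Z=N\,\E_\sigma\big|S(P)\cap S'(Q)\cap\mathrm{Box}(P)\cap\{z\text{ good}\}\big|.
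\end{equation}
Similarly $\E\#\mathcal S(P)\le N|S(P)|$ and $\E\#\mathcal S'(Q)\le N|S'(Q)|$.
Lemma~\ref{lem:sets} now gives item~1. For the bound $\E Z\ge1$, we show that
each of the last two restrictions in \eqref{eq:Z} removes expected measure at
most $p_*/4$.

\emph{Bad configurations.} By \eqref{eq:exp} and a union bound over the points
of the Poisson process, the part of $S(P)\cap S'(Q)$ with bad $z$ has measure at
most $t\sum_{i\text{ bad}}K(P_i,Q_i)$. Only coordinates with $P_iQ_i>0$
contribute. Such a coordinate can be bad only if $\max\{P_i,Q_i\}>eP^0_i$. It is
bad only when the threshold $e^\sigma P^0_i$ or a grid value separates $P_i$
from $Q_i$, which has probability at most $2|\ln(P_i/Q_i)|/\Lambda$. By
\eqref{eq:K}, \eqref{eq:mean} and \eqref{eq:seven}, the expected measure is at
most
\[
\frac{2t}\Lambda\sum_{i:\ \max\{P_i,Q_i\}>eP^0_i}\max\{P_i,Q_i\}
\le\frac{28\kappa}\Lambda .
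\]
Choose $\Lambda$ so that this is at most $p_*/4$.

\emph{Points outside the box.} Fix $\sigma$ and let $z$ have law $a_Pb_P\,dz$.
Then
\[
|S(P)\setminus\mathrm{Box}(P)|\le e^{\theta_1}
\Pr\big[a_P(z)>Ma_{\hat P}(z)\ \text{or}\ e^{\theta_1}b_P(z)>Mb_{\hat P}(z)\big].
\]
Write $x=P_i$, $\hat x=\hat P_i$ and $x_0=P^0_i$. The product formula for
Poisson processes gives $\E[a_P/a_{\hat P}]=\exp(t\sum_i\Delta_i)$, where
$\Delta_i=\langle A_xB_x(A_x/A_{\hat x}-1)\rangle$, read as $0$ if $\hat x=0$.
We claim that
\[
\Delta_i\le\alpha(x-x_0)+c_\Lambda(\sqrt x-\sqrt{x_0})^2
\]
for a constant $c_\Lambda$. If $i$ is heavy, then $\Delta_i\le0\le x-x_0$. If
$i$ is light and $x_0=0$, both sides vanish. Otherwise $\hat x=x_0>0$ and
$\tau=x/x_0\le e^{1+\Lambda}$, and
\[
\Delta_i=\langle(A_x-A_{x_0})B_{x_0}\rangle+\Big\langle A_{x_0}B_{x_0}
\Big(\frac{A_x}{A_{x_0}}-1\Big)\Big(\frac{A_xB_x}{A_{x_0}B_{x_0}}-1\Big)\Big\rangle .
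\]
By \eqref{eq:K}, the first term is $\alpha(x-x_0)-j(x,x_0)$. By \eqref{eq:F},
the second is at most
\[
(\alpha+\beta)x_0|\tau-1||\tau^2-1|
=(\alpha+\beta)(\tau+1)(\sqrt\tau+1)^2(\sqrt x-\sqrt{x_0})^2 .
\]
This proves the claim. Summing over $i$ gives
$\E[a_P/a_{\hat P}]\le e^{c_\Lambda\kappa}$. The same argument, with $\beta$ in
place of $\alpha$, bounds $\E[b_P/b_{\hat P}]$. By Markov's inequality,
\[
|S(P)\setminus\mathrm{Box}(P)|\le
e^{\theta_1}(1+e^{\theta_1})e^{c_\Lambda\kappa}/M .
\]
Choose $M$ so that this is at most $p_*/4$. For a near pair, \eqref{eq:Z} and
Lemma~\ref{lem:sets} now give $\E Z\ge Np_*/2\ge1$.

\emph{Second moment and running time.} Given $\sigma$, the size of $\Pi(P)$ is
Poisson with mean
$t(\alpha+\beta)\sum_{i\text{ heavy}}\hat P_i\le7(\alpha+\beta)e^\Lambda\kappa$,
by \eqref{eq:seven}. So the number $2^{\#\Pi(P)}$ of subsets has bounded moments
of every order, and $\E Z^2=O(1)$. The process $\Pi_0$ has $O(t)$ points in
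expectation. Each point of each process is a rescaled sample from the fixed
density proportional to $A_1(s)B_1(s)/s^2$. We sample it by rejection from the
density proportional to $\min\{1,s^{-2}\}$. A process $\Pi_{i,x}$ is generated
when first needed and is kept in a dictionary. The products over $\Pi_0$ are
computed once, after which each subset $z'$ takes time $O(1+\#z')$. The expected
total is $O(d+t)$. \qed

\section{Proof of Theorem~\ref{thm:ds}}\label{app:ds}
We may assume that $\eps<1/4$ and that $n$ is large. Take $\theta_1=\theta T$
and $\theta_2=\gamma T$. Since $\ln N=T+O(\sqrt T)$, we can fix $T$ so that
$\ln N\le(1+\eps)T$.

\emph{Search inside a ball.} Suppose that the query and at most $n$ data points
lie in a ball $\mathcal B$ as in Lemma~\ref{lem:local}. Build a tree of depth
$k=\lceil\ln n/((C+\theta)T)\rceil$. Each node holds an independent copy of the
randomness of the lemma, and its children are indexed by labels. A data point
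$Q$ descends along all labels in $\mathcal S'(Q)$ and is stored in the nodes it
reaches at depth $k$. We keep only the nodes and the randomness that data points
use. The query $P$ descends along the labels in $\mathcal S(P)$, drawing any
missing process $\Pi_{i,x}$ afresh. It scans the points stored at the leaves it
reaches, and stops at the first one with $\D PQ\le CR$.

By item~1 of the lemma, the expected number of nodes reached at any one depth is
at most
\[
(Ne^{\theta T})^k=O(n^{\rho_q+\eps})\ \text{ for the query},\qquad
(Ne^{\gamma T})^k=O(n^{\rho_u+\eps})\ \text{ for each data point}.
\]
The expected number of far points scanned, with multiplicity, is at most
$n(Ne^{-CT})^k\le(Ne^{\theta T})^k$. By item~3, each visit to a node costs
$O(d+1/R)$ expected time and space, up to a logarithmic factor for the
dictionaries.

For a near pair, the nodes reached by both points form a Galton--Watson tree. By
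item~2, its offspring distribution has mean at least $1$ and variance at most a
constant $v$. The size $Z_k$ of generation $k$ therefore satisfies
$\mathrm{Var}\,Z_k\le vk(\E Z_k)^2$. The second moment method gives
$\Pr[Z_k>0]\ge1/(1+vk)$.

\emph{Reduction to balls.} By \eqref{eq:hel}, a near pair has
$\|\sqrt P-\sqrt Q\|_2\le\delta\triangleq\sqrt{2R/L}$. Apply to $\sqrt P$ the
hash function of \cite{DIIM}, a Gaussian projection followed by a randomly
shifted partition of the line into intervals of length $\delta$. Its collision
probability $p(u)$ at distance $u\delta$ decreases to $0$ as $u\to\infty$.
Choose a constant $u_0$ with $\ln p(1)/\ln p(u_0)\le\eps$, and concatenate
$\lceil2\ln n/\ln(1/p(u_0))\rceil$ such functions. A near pair then collides
with probability at least $p(1)n^{-2\eps}$. A pair at distance more than
$u_0\delta$ collides with probability at most $n^{-2}$.

In each nonempty bucket, let $P^0$ be any data point of the bucket, and take the
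constant $\kappa=t(u_0+1)^2\delta^2=2T(u_0+1)^2/L$. Build the tree on the points
of the bucket that lie in $\mathcal B$. A query searches the tree of its own
bucket, provided that it lies in the corresponding ball.

Let $(P,Q)$ be a near pair with $Q$ in the data set. With probability at least
$p(1)n^{-2\eps}-1/n$, the query falls in the bucket of $Q$ and every data point
of that bucket is within $u_0\delta$ of $Q$. In that case
$P,Q\in\mathcal B$. So one copy of the structure succeeds with probability
$\Omega(n^{-2\eps}/\ln n)$. Use $O(n^{2\eps}\ln n)$ independent copies and
rescale $\eps$. \qed

\section{Proof of Corollary~\ref{cor:mil}}\label{app:mil}
Choose a small $\zeta>0$ with $1+\zeta<C$. Round each marginal up to the next
number of the form $\min\{w(1+\zeta)^l,Ww\}$, with $l\ge0$ an integer. The
minimum in \eqref{eq:mil} is nondecreasing and homogeneous in $(a,b)$. Hence the
rounded loss lies between $\mil$ and $(1+\zeta)\mil$.

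For each of the constantly many pairs $(a,b)$ of rounded values, apply
Theorem~\ref{thm:ds} to the data points with rounded marginal $b$. Use weight
$\lambda=a/(a+b)$, radius $(1+\zeta)R/(a+b)\ge R/2$, approximation factor
$C/(1+\zeta)$ and $\theta=\Gamma$. A query with rounded marginal $a$ searches
the structures for all $b$. Any point returned has $\mil\le CR$. If some point
has $\mil\le R$, the structure containing it succeeds with probability at least
$2/3$.

Finally, for $\lambda\le1/2$ we have $\eta(\bl)\ge\lambda/2$, so
$\Gamma\le2\ln(1/\lambda)$. Every weight used here has
$\min\{\lambda,\bl\}\ge1/(1+W)$, and hence $\Gamma\le\Gamma_W$. Taking $\zeta$
small enough gives the stated exponent. \qed

\end{document}
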